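# Capacitated Multi-Depot Latency by a Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** In the multiple depot capacitated $k$-travelling repairmen problem (MD-C$k$TRP), vehicles of bounded capacity serve clients in a metric space and reload at their own depots. The objective is the total waiting time of the clients. Martin and Salavatipour proved approximation ratios of 42.49 for unsplit demands and 25.49 for unit demands, using a configuration LP, the ellipsoid method with approximate separation, and pipage rounding.

We give a shorter proof that needs none of these tools and lowers the ratios to 36 and 24. The algorithm is deterministic: the vehicles take turns choosing routes greedily under geometrically growing budgets. Greedy choice suffices because a change of metric halves the charge for reloading. The only result used without proof is the tree algorithm of Chaudhuri, Godfrey, Rao and Talwar for a single uncapacitated path, which the original proof also uses.

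**Keywords** approximation · minimum latency · capacitated vehicle routing · greedy algorithm

## 1 Introduction

A delivery fleet is often judged by how long its customers wait. When the vehicles are small, part of that wait comes from trips back to the depot for more goods. The MD-C$k$TRP models this situation.

The input consists of a set $C$ of $n$ clients, depots $r_1,\dots,r_k$ (not necessarily distinct), a metric $d$ on these points, an integer capacity $Q$, and integer demands $1\le w(c)\le Q$. Vehicle $i$ starts at $r_i$. A *trip* leaves $r_i$ and serves in full a sequence of clients whose total demand is at most $Q$. A *capacitated walk* is a sequence of trips, each of which, except possibly the last, returns to $r_i$. If the last trip returns as well, the walk is a *flower*. The empty flower is allowed.

A solution gives each vehicle a capacitated walk so that every client is served exactly once. The *latency* of a client is the distance its vehicle travels before serving it. We minimize the sum of the latencies and write $OPT$ for the minimum. For a function $p$ on clients, $p(H)$ denotes its sum over the clients of a set or path $H$.

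### 1.1 Related Work

Concatenating tours of geometrically growing length goes back to Blum et al. [3]. Goemans and Kleinberg [7] refined the method by shifting the sequence of lengths and choosing the direction of each tour. Chaudhuri et al. [5] showed how to find a tree that is almost as short as the best path visiting the same number of points. For several uncapacitated vehicles, Chekuri and Kumar [6] combined geometric phases with a greedy algorithm for maximum coverage with groups (MCG). Post and Swamy [10] obtained the ratio 8.497 from a configuration LP, and also treated service times.

The capacitated problem was first approximated by Martin and Salavatipour [9], and we know of no other proof of their bounds. They encode reloading costs as pendant edges, apply [5], and cut the resulting tour into trips by the methods of Haimovich and Rinnooy Kan [8] and of Altinkemer and Gavish [1]. The resulting single-vehicle oracles exceed their budget by a factor of $6+\epsilon$ for unit demands and $10+\epsilon$ in general. They then extend the oracles to weighted clients, and in every phase they solve and round an exponentially large LP for MCG.

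### 1.2 Our Results

The following statements strengthen Theorems 1 and 2 of [9], which have the ratios 25.49 and 42.49. All algorithms in this paper are deterministic and run in polynomial time.

**Theorem 1** *The MD-C$k$TRP with unit demands can be approximated within a factor of $24$.*

**Theorem 2** *The MD-C$k$TRP with arbitrary unsplit demands can be approximated within a factor of $36$.*

As in [9], we separate the routing of one vehicle from the scheduling of the fleet.

**Definition 1** A *$\gamma$-oracle* takes a vehicle $i$, a set $U\subseteq C$ and a budget $B$. It returns a flower at $r_i$ of length at most $\gamma B$ that serves only clients of $U$, and serves at least as many of them as any capacitated walk from $r_i$ of length at most $B$.

**Theorem 3** *A $\gamma$-oracle yields a $5.98\gamma$-approximation for the MD-C$k$TRP.*

With the oracles of [9], Theorem 3 would give ratios of only about 36 and 60. Their loss comes from the pendant edges, which a path must cross twice although a tree pays for them once. We instead spread the reloading cost of each client over many copies of it, so that paths and trees both pay it essentially once (Lemma 3). This lowers $\gamma$ to $4+\epsilon$ and $6+\epsilon$. The LP, its solution and rounding, and the weighted oracles can then all be dropped.

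Lemma 3 is the new step. Lemma 1 is the greedy argument of [6], Lemma 2 condenses the phase analysis of [7,9], and Lemma 4 is classical tour partitioning [1,2,8]. All four are proved below.

Sections 2–4 contain the whole proof of Theorems 1 and 2. Section 5 treats unequal capacities and service delays. Appendix A, which the rest of the paper does not use, gives an LP-free proof of the auxiliary Theorems 3 and 4 of [9], for weighted oracles and up to an arbitrarily small loss.

## 2 A Greedy 1/2-Approximation for Coverage

**Definition 2** Let $U\subseteq C$, $B>0$ and $0<q<1$. A *$(q,\gamma)$-cover* of $(U,B)$ gives each vehicle a flower of length at most $\gamma B$. The flowers serve disjoint subsets of $U$, and together they serve at least $(1-q)|O|$ clients whenever $O\subseteq U$ can be served by capacitated walks of length at most $B$, one per vehicle.

**Lemma 1** *A $(1/2,\gamma)$-cover can be found with $k$ calls to a $\gamma$-oracle.*

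*Proof* For $i=1,\dots,k$, call the oracle for vehicle $i$ on the clients of $U$ not yet taken. Let $A$ be the set of all clients taken. Let $O$ be as in Definition 2, and let $O_i$ be the part of it served by vehicle $i$. All of $O_i\setminus A$ is available at the $i$th call, so that call takes at least $|O_i\setminus A|$ clients. Summing over $i$ gives $|A|\ge|O\setminus A|\ge |O|-|A|$. □

## 3 Proof of Theorem 3

Suppose that we can compute $(q,\gamma)$-covers for a constant $q$. Fix a rational $\sigma>1$ and an integer $m\ge1$ such that $\tau:=\sigma^m<1/q$. Scale the metric so that every client is at distance at least 1 from every depot. (A client located at a depot can be served at time zero and deleted.)

Run the following procedure for each shift $h\in\{0,\dots,m-1\}$, and keep the best of the $m$ solutions.

> Set $U=C$. For $j=0,1,2,\dots$, until $U$ is empty:
>
> 1. Compute a $(q,\gamma)$-cover of $(U,B_j)$, where $B_j=\sigma^h\tau^j$.
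> 2. Append each flower to the route of its vehicle, in whichever of its two directions gives its clients the smaller total latency.
> 3. Delete the clients just served from $U$.

Reversing a flower does not change the load of any trip, so the routes are feasible.

### 3.1 Analysis

**Lemma 2** *The algorithm runs in polynomial time, and its solution has total latency at most*
$$\gamma\cdot\frac{(\tau+1)(1-q)}{2(1-q\tau)}\cdot\frac{\sigma}{m(\sigma-1)}\cdot OPT.$$

*Proof* Let $L(c)\ge1$ be the latency of $c$ in a fixed optimal solution. Fix $h$ and define $B_j=\sigma^h\tau^j$ for all $j\in\mathbb Z$. Let $n_j^*$ be the number of clients with $L(c)>B_j$. Let $n_j=|U|$ after phase $j$, with $n_j=n$ for $j<0$.

At the start of phase $j$, at least $n_{j-1}-n_j^*$ clients of $U$ have $L(c)\le B_j$. Prefixes of the optimal walks serve them within the budget $B_j$, so the phase serves at least $(1-q)(n_{j-1}-n_j^*)$ clients. Thus
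$$n_j\le q\,n_{j-1}+(1-q)\,n_j^*. \tag{1}$$
This also holds for $j<0$, where $B_j<1$ and all three counts equal $n$. Once $B_j\ge 2n\max d$, we have $n_j^*=0$. By (1), the procedure therefore stops after $O(\log(2n\max d))$ phases.

Define the convergent sums $X=\sum_{j\in\mathbb Z}B_jn_j$ and $X_h^*=\sum_{j\in\mathbb Z}B_jn_j^*$. Since $\sum_jB_jn_{j-1}=\tau X$, multiplying (1) by $B_j$ and summing gives
$$X\le\frac{1-q}{1-q\tau}\,X_h^*. \tag{2}$$

Phase $j$ adds at most $\gamma B_j$ to the latency of each of the $n_j$ clients served later. The positions of a client along the two directions of its flower add up to the length of the flower. Hence, for the $n_{j-1}-n_j$ clients that it serves, phase $j$ adds at most $\gamma B_j/2$ on average. The total latency is therefore at most
$$\sum_j\gamma B_j\,\frac{n_{j-1}+n_j}{2}=\frac{\gamma(\tau+1)}{2}\,X. \tag{3}$$

Finally, every integer $s$ equals $h+mj$ for exactly one pair $(h,j)$, so
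$$\sum_{h=0}^{m-1}X_h^*=\sum_{c\in C}\ \sum_{s\in\mathbb Z:\ \sigma^s<L(c)}\sigma^s\le\frac{\sigma}{\sigma-1}\,OPT.$$
Apply (2) and (3) to the shift with the smallest $X_h^*$. □

*Proof of Theorem 3* By Lemma 1 we may take $q=1/2$. Choose $\sigma=1.01$ and $m=34$, so that $\tau<1.403$. The ratio in Lemma 2 is
$$\gamma\cdot\frac{\tau+1}{2(2-\tau)}\cdot\frac{101}{34}<\gamma\cdot\frac{2.403}{1.194}\cdot\frac{101}{34}<5.98\,\gamma. \qquad\square$$

## 4 The Capacitated Oracle and Proofs of Theorems 1 and 2

We use the following published result, which is also the starting point of the oracles in [9] and [10].

**Fact** (Chaudhuri, Godfrey, Rao and Talwar [5]) *For each fixed $\epsilon>0$ there is a polynomial-time algorithm with the following guarantee. It is given an integer $N$, a finite metric with more than $N$ points, and a root $r$. It returns a tree containing $r$ and at least $N$ other points, whose length is at most $1+\epsilon$ times that of the shortest path that starts at $r$ and visits $N$ other points.*

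Fix a depot $r$, a set $U\subseteq C$ and a constant integer $M\ge1$. We first add costs on the clients. Capacities play no part in this step.

**Lemma 3** *Given costs $p(c)>0$ on $U$ and an integer $1\le\ell\le|U|$, we can find a set $H$ of $\ell$ clients of $U$ and a closed tour $T$ on $H\cup\{r\}$ such that*
$$d(T)+2p(H)\le 2(1+1/M)^2\,\bigl(d(P)+p(P)\bigr)$$
*for every path $P$ that starts at $r$ and visits exactly $\ell$ clients, all in $U$.*

*Proof* Replace each client of $U$ by $M$ copies with the same location and cost, and put $p(r)=0$. For distinct points $x,y$ among $r$ and the copies, let
$$d'(x,y)=d(x,y)+\frac{\max\{p(x),p(y)\}}{M}.$$
Both terms satisfy the triangle inequality, so $d'$ is a metric. Apply the Fact to $d'$ with $N=\ell M$ and $\epsilon=1/M$, and call the resulting tree $Y$.

To bound $d'(Y)$ from above, follow $P$ and visit the $M$ copies of each client consecutively. The edges between copies of $c$ cost $(M-1)p(c)/M$ in total. On each remaining edge, bound the maximum by the sum. This charges each $c$ at most a further $2p(c)/M$. The path therefore has $d'$-length at most $d(P)+(1+1/M)p(P)$, and so
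$$d'(Y)\le(1+1/M)^2\bigl(d(P)+p(P)\bigr). \tag{4}$$

Let $D$ be the set of clients with a copy in $Y$. Since $Y$ contains at least $\ell M$ copies, $|D|\ge\ell$. Let $H$ consist of the $\ell$ cheapest clients of $D$. The copies of clients in $H$ are the $\ell M$ cheapest among all copies of clients in $D$, so $\sum_{x\in Y}p(x)\ge Mp(H)$. Root $Y$ at $r$. The edge from a copy $x$ to its parent is longer in $d'$ than in $d$ by at least $p(x)/M$. Hence
$$d'(Y)\ge d(Y)+p(H). \tag{5}$$

Double $Y$ and shortcut it to a tour $T$ on $H\cup\{r\}$. Then $d(T)\le2d(Y)$, and (4) and (5) give the claim. □

Now put $\kappa=1$ for unit demands and $\kappa=2$ for general demands, and define the *reloading cost*
$$p(c)=\kappa\,\frac{w(c)}{Q}\,d(r,c).$$

**Lemma 4** *A closed tour $T$ on $H\cup\{r\}$ can be turned into a flower serving $H$ of length at most $d(T)+2p(H)$.*

*Proof* Number the units of demand $1,\dots,w(H)$ in the order of $T$. Choose a residue modulo $Q$ uniformly at random, and mark each client that owns a unit with this residue. Client $c$ is marked with probability $w(c)/Q$, and every run of consecutive unmarked clients has demand at most $Q-1$.

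For unit demands, insert a visit to $r$ just after each marked client. For general demands, insert one just before it and one just after it. All resulting trips are feasible. By the triangle inequality, an insertion next to $c$ adds at most $2d(r,c)$ to the length. The expected increase is thus at most $\sum_{c\in H}2\kappa\, d(r,c)w(c)/Q=2p(H)$.

It follows that the cheapest division of the client sequence into consecutive feasible trips meets the bound. This division is a shortest path in the acyclic graph on $0,\dots,|H|$ that has one arc for each such trip, so it can be computed deterministically. □

*Proof of Theorems 1 and 2* Let $\gamma=2(1+\kappa)(1+1/M)^2$. Given $r$, $U$ and $B$, use Lemmas 3 and 4 to build a flower $F_\ell$ serving $\ell$ clients of $U$, for each $\ell=1,\dots,|U|$. Return the one with the largest $\ell$ among those of length at most $\gamma B$, or the empty flower if there is none. We claim that this is a $\gamma$-oracle.

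Suppose that a capacitated walk of length at most $B$ serves exactly $\ell\ge1$ clients of $U$. Shortcut it to a path $P$ from $r$ through these clients, so that $d(P)\le B$. A trip of length $\lambda$ stays within distance $\lambda$ of $r$ and carries at most $Q$, so its clients have total reloading cost at most $\kappa\lambda$. Summing over the trips gives $p(P)\le\kappa B$. By Lemmas 3 and 4,
$$d(F_\ell)\le2(1+1/M)^2(B+\kappa B)=\gamma B,$$
which proves the claim.

Take $M=1000$. Since $5.98\cdot1.001^2<6$, Theorem 3 gives a ratio below $12(1+\kappa)$. This is $24$ for unit demands and $36$ in general. □

## 5 Extensions

The two extensions considered in [9] carry over.

*Unequal capacities.* If vehicle $i$ has capacity $Q_i$, its oracle uses $Q_i$ in place of $Q$ and ignores clients of demand greater than $Q_i$. The ratios are unchanged.

*Service delays.* Suppose that serving $c$ takes time $\delta(c)\ge0$, which counts towards the latency of $c$ and of the clients after it on the same route. Include the delays in the length of every walk and flower, and apply Lemma 3 with the costs $p+\delta/2$. The flower of Lemma 4 then has length at most $d(T)+2\bigl(p(H)+\delta(H)/2\bigr)$. The comparison path satisfies $d(P)+\delta(P)\le B$ and $p(P)\le\kappa B$, so $\gamma$ is unchanged.

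In Lemma 2, the bound $2n\max d$ grows by $\delta(C)$. The completion times of $c$ along the two directions of its flower now add up to the length of the flower plus $\delta(c)$. This adds $\delta(C)/2\le OPT/2$ to (3), so the ratios become $24.5$ and $36.5$.

## 6 Concluding Remarks

In this proof, capacities only add a cost to each client, and Lemma 3 shows that the tree algorithm of [5] absorbs such costs with almost no loss. The saving is larger than the loss from replacing LP rounding by greedy choice. We have not tried to optimize the running time, which depends on that of [5] for a small fixed $\epsilon$.

## A The General Framework of [9] Without an LP

In MCG we are given families $G_1,\dots,G_k$ of subsets of a ground set $\mathcal I$, and we choose one set from each family so as to maximize the size of their union. For $\rho\ge1$, a *weighted $(1/\rho)$-oracle* takes an index $i$ and weights $\theta\ge0$ on $\mathcal I$. It returns a set $S\in G_i$ with $\theta(S)\ge\theta(S')/\rho$ for all $S'\in G_i$.

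The next statement is Theorem 3 of [9] with an explicit $\epsilon$. The proof in [9] also has an $\epsilon$ loss, which is suppressed in its footnote 3. Our argument is a discrete form of the continuous greedy method [4].

**Theorem 4** *For any $\epsilon>0$, a $(1-e^{-1/\rho}-\epsilon)$-approximation to MCG can be computed with $O(k/\epsilon)$ calls to a weighted $(1/\rho)$-oracle.*

*Proof* Start with all weights equal to 1 and perform $K$ rounds. In each round, call the oracle for $i=1,\dots,k$ in turn. After each call, multiply the weights of the elements of the returned set by $1-1/K$. Let $\theta_t$ be the weights after round $t$.

Let $O=O_1\cup\dots\cup O_k$, with $O_i\in G_i$, be an optimal union, and put $\Phi_t=\theta_t(\mathcal I)-|\mathcal I\setminus O|$. Then $\Phi_0=|O|$ and $\Phi_t\le\theta_t(O)$. Weights never increase, so the $i$th call of round $t$ removes weight at least $\theta_t(O_i)/(\rho K)$. Summing over $i$ gives $\Phi_{t-1}-\Phi_t\ge\Phi_t/(\rho K)$. Therefore
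$$\Phi_K\le\Bigl(1+\frac1{\rho K}\Bigr)^{-K}|O|\le(e^{-1/\rho}+\epsilon)\,|O|$$
for a suitable $K=O(1/\epsilon)$.

Independently for each $i$, choose one of its $K$ returned sets uniformly at random. If an element $v$ lies in $a_i$ of these sets, then by Bernoulli's inequality it is left uncovered with probability
$$\prod_i(1-a_i/K)\le\prod_i(1-1/K)^{a_i}=\theta_K(v).$$
The expected coverage is thus at least $|\mathcal I|-\theta_K(\mathcal I)=|O|-\Phi_K$. The product formula also gives the conditional expectations, so the choices can be fixed deterministically, one family at a time. □

The proof uses only the weight guarantee of the oracle, and never that the returned set lies in $G_i$. So let $G_i$ consist of the subsets of $U$ served by feasible walks of vehicle $i$ of length at most $B$, and let the weighted oracle return flowers of length at most $\gamma B$. Assigning each covered client to one flower that visits it gives an $(e^{-1/\rho}+\epsilon,\gamma)$-cover.

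Lemma 2 applies to any class of feasible walks in which, as in the analysis of [9], prefixes may be taken and flowers may be reversed and concatenated. Fix $1<\tau<e^{1/\rho}$. Let $\epsilon\to0$ and $m\to\infty$, choosing rational $\sigma$ with $\sigma^m\to\tau$. Then $\sigma/(m(\sigma-1))\to1/\ln\tau$, so the ratio in Lemma 2 comes arbitrarily close to
$$\frac{\gamma(\tau+1)(1-e^{-1/\rho})}{2\ln(\tau)\,(1-\tau e^{-1/\rho})},$$
which is the ratio in Theorem 4 of [9].
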